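# A Short Proof That Reversible Tree Languages Are Learnable

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the main result of López, Sempere, and García: state merging identifies the $k$-reversible tree languages in the limit from positive data, in time $\mathcal O(n^3)$ on a sample of size $n$, with a constant independent of $k$. The merging process is analyzed with one rule and one invariant. Convergence follows by cutting a smallest counterexample in two. The proof needs no canonical automaton, no lemmas on partitions or subautomata, and no sample built from the transitions of the target.**

***Index Terms*—Grammatical inference, identification in the limit, reversible tree languages.**

## I. Introduction

*Grammatical inference* asks how a description of a language can be recovered from examples. If only positive examples are available, the class of all regular languages cannot be identified [1], so one looks for large subclasses that can be.

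Angluin [2] shows that the $k$-reversible string languages form such a class. Sakakibara [3] treats zero-reversible tree languages, and Besombes and Marion [4] treat reversible languages of dependency trees. Fernau [5] proves a general theorem for function distinguishable tree languages. López, Sempere, and García [6] study the $k$-reversible tree languages and observe that Fernau's time bound, applied to this class, depends exponentially on $k$. Their main result [6, Lemma 4.2] is that a merging algorithm learns the class in time $\mathcal O(n^3)$. The proof printed there only counts steps. For identification, one has to turn to the arguments of [2], [3], and [5].

That line of argument has four parts.

1. A canonical automaton is associated with the target and shown to belong to the class.
2. A characteristic sample is built from its states and transitions, and shown to force all its computations.
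3. Merging is shown to reach the finest admissible partition of the sample automaton.
4. A quotient of the sample automaton is embedded in a canonical automaton, and the class is shown to be closed under subautomata.

In this paper, one cut of a smallest counterexample replaces parts 1 and 2 (Lemma 3.2), and one loop invariant replaces parts 3 and 4 (Lemma 4.2). We obtain the full theorem, for the algorithm of [6], including convergence of the hypotheses to a single automaton.

Our contribution is the proof, and several of its ingredients have precedents. Lemma 3.1 is [6, Lemma 3.2], which extends a lemma of [3]; we prove it again here. The minimality statement in Lemma 4.2 goes back to [2]. The statement of Lemma 3.2 underlies the approximation theorems of Kobayashi and Yokomori [7] for strings and of Fernau [5] for trees. As we recall it, the argument of [7] also uses all examples of bounded length. Inferring a fourth example from three others is the substitutability principle of Clark and Eyraud [8]; see [9] for a recent typed version, whose completeness proof refines the target grammar and selects witnesses for it. Reducing a long word to three shorter ones is familiar from work on morphism equivalence [10]. Our merging rule is in the spirit of graph folding [11] and of the chase for functional dependencies [12]. No result of these papers is assumed.

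Section II fixes the notation. Section III proves two lemmas on reversible languages. Section IV presents the algorithm, an example, and the main theorem, and Section V concludes. The Appendix recovers the two characterization theorems of [6], which the main proof does not use.

## II. Notation and Definitions

Let $V$ be a finite ranked alphabet, and let $V_m$ be the set of its symbols of arity $m$. A symbol may have several arities. A *tree* is either a leaf $a\in V_0$ or a *compound* tree $\sigma(t_1,\dots,t_m)$, where $m\ge1$, $\sigma\in V_m$, and the $t_i$ are trees. We write $|t|$ for the number of nodes of $t$. The *level* of a node is its distance from the root, and the *depth* of a tree is its largest level.

A *context* $c$ is a tree in which exactly one leaf carries a new symbol $\diamond$. Substituting $t$ for that leaf gives $c\#t$, so $|c\#t|=|c|+|t|-1$.

Fix $k\ge0$. The *$k$-root* $\mathrm{root}_k(t)$ is the part of $t$ at levels $0,\dots,k$. We write $u\sim v$ when $\mathrm{root}_k(u)=\mathrm{root}_k(v)$. This equivalence has finitely many classes, and

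$$u_i\sim v_i\ \text{ for all } i\quad\Longrightarrow\quad\sigma(u_1,\dots,u_m)\sim\sigma(v_1,\dots,v_m).\tag{1}$$

A (deterministic) *tree automaton* $A=(Q,V,\delta,F)$ has a finite set of states $Q$ disjoint from $V$, final states $F\subseteq Q$, and a partial transition function with values $\delta(\sigma,x_1,\dots,x_m)\in Q$, where $m\ge1$, $\sigma\in V_m$, and $x_i\in Q\cup V_0$. It evaluates trees by

$$\delta(a)=a,\qquad\delta(\sigma(t_1,\dots,t_m))=\delta(\sigma,\delta(t_1),\dots,\delta(t_m)).$$

We write $\delta_A$ when the automaton must be named. An equality between values of transition functions includes the assertion that both are defined. The language $L(A)=\{t:\delta(t)\in F\}$ is called *regular*. As in [6], only compound trees reach states, so only they can be accepted. By the definition of $\delta$,

$$\delta(u)=\delta(v)\ \text{ and }\ c\#u\in L(A)\quad\Longrightarrow\quad c\#v\in L(A).\tag{2}$$

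The automaton is *$k$-reversible* if, for all states $p=\delta(u)$ and $q=\delta(v)$ with $u\sim v$, each of the following conditions implies $p=q$.

- **(R1)** Both $p$ and $q$ are final.
- **(R2)** $\delta(\sigma,x_1,\dots,p,\dots,x_m)=\delta(\sigma,x_1,\dots,q,\dots,x_m)$ for some $\sigma$ and some $x_j\in Q\cup V_0$, with $p$ and $q$ in the same position.

These are the final-state and order $k$ reset-free conditions of [6]. Leaves are allowed among the $x_j$, as in the algorithm and worked example there. A language is *$k$-reversible* if some $k$-reversible automaton accepts it.

A *text* for a language $T$ is an infinite sequence that lists exactly the elements of $T$, possibly with repetitions. An algorithm *identifies $T$ in the limit* if, for every text for $T$, its outputs on all sufficiently long prefixes are one and the same automaton, whose language is $T$. The *size* $n$ of a sample is its total number of nodes, that is, of subtree occurrences.

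## III. $k$-Reversible Tree Languages

We begin with the standard cancellation property [3], [6].

*Lemma 3.1:* Let $B$ be a $k$-reversible automaton, and let $u\sim v$ be compound trees. If $c\#u$ and $c\#v$ belong to $L(B)$, then $\delta_B(u)=\delta_B(v)$.

*Proof:* We use induction on the level of $\diamond$ in $c$. If $c=\diamond$, apply (R1). Otherwise, write $c=c'\#e$ with $e=\sigma(t_1,\dots,\diamond,\dots,t_m)$. By (1), $e\#u\sim e\#v$, so the induction hypothesis gives $\delta_B(e\#u)=\delta_B(e\#v)$. Now apply (R2). □

Thus, if $B$ accepts $c\#u$, $c\#v$, and $d\#u$, it also accepts $d\#v$. The key observation is that every deep tree of a regular language arises in this way from three smaller trees of the language.

*Lemma 3.2:* Every regular tree language $T$ has a finite subset $K$ such that every $k$-reversible language containing $K$ contains $T$.

*Proof:* Let $A$ be any automaton with $L(A)=T$. There is an $N\ge1$ such that, for every subtree $v$ of a tree of $T$, there are

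- a tree $u\sim v$ with $\delta_A(u)=\delta_A(v)$ and $|u|\le N$;
- a context $c$ with $c\#v\in T$ and $|c|\le N$.

Indeed, one tree suffices for each of the finitely many pairs $(\delta_A(v),\mathrm{root}_k(v))$, and by (2) one context suffices for each value $\delta_A(v)$. Let $K$ be the finite set of trees of $T$ of depth less than $2N$.

Suppose that a $k$-reversible automaton $B$ accepts all of $K$ but not all of $T$. Take $t\in T\setminus L(B)$ with the fewest nodes. Its depth is at least $2N$, so cutting a longest branch at level $N$ gives

$$t=d\#v,\qquad |d|>N,\qquad |v|>N.$$

Choose $u$ and $c$ for this $v$. The tree $v$ is compound, and so is $u$, which reaches the same state of $A$. The three trees

$$c\#u,\qquad c\#v,\qquad d\#u$$

belong to $T$, by the choice of $c$ and by (2). They are smaller than $t$, so $B$ accepts them. Lemma 3.1, applied to the first two, gives $\delta_B(u)=\delta_B(v)$. Then (2), applied to the third, gives $t\in L(B)$, a contradiction. □

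## IV. Inference of $k$-Reversible Tree Languages

Fig. 1 writes the subtree automaton of the sample as a table and merges its states. The entries of the table are subtrees of the sample, used as names: an entry is overwritten as a whole, and nothing is replaced inside it. Subtrees are ordered by first occurrence, the examples being read in the order presented and each in preorder.

> **Input:** A finite sample $S$ of compound trees and an integer $k\ge0$.
>
> **Output:** A $k$-reversible tree automaton $A$ with $S\subseteq L(A)$.
>
> **Method:**
>
> 1. For each compound subtree $t=\sigma(t_1,\dots,t_m)$ occurring in $S$, create a *transition row* $(\sigma,t_1,\dots,t_m,t)$. For each $t\in S$, create a *final row* $(t)$.
> 2. **While** two rows of equal length differ in exactly one position, and their entries there are compound trees $p\sim q$, overwrite the later of $p,q$ by the earlier throughout the table.
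> 3. Return the automaton whose states are the compound entries that remain. Each row $(\sigma,x_1,\dots,x_m,y)$ gives a transition $\delta_A(\sigma,x_1,\dots,x_m)=y$, and each row $(y)$ makes $y$ final.
>
> **EndMethod.**

Fig. 1. The merging algorithm of [6], written with a single rule.

Each merge removes one name from the table, so the loop terminates. The merges may be performed in any order.

*Example 4.1:* Let $k=1$, $s_1=\sigma(a,b)$, $s_{i+1}=\sigma(a,s_i,b)$, and $S=\{s_3,s_5\}$, presented in this order. The final rows $(s_3)$ and $(s_5)$ cause $s_5$ to be overwritten by $s_3$. The rows $(\sigma,a,s_2,b,s_3)$ and $(\sigma,a,s_4,b,s_3)$ then cause $s_4$ to be overwritten by $s_2$. Apart from repetitions, the table is now

$$(\sigma,a,b,s_1),\quad(\sigma,a,s_1,b,s_2),\quad(\sigma,a,s_2,b,s_3),\quad(\sigma,a,s_3,b,s_2),\quad(s_3).$$

The second and fourth rows differ in one position, but $s_1\not\sim s_3$. The algorithm stops, with language $\{s_3,s_5,s_7,\dots\}$. □

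*Lemma 4.2:* The output $A$ is a $k$-reversible tree automaton with $S\subseteq L(A)$. If $B$ is any $k$-reversible automaton with $S\subseteq L(B)$, then $L(A)\subseteq L(B)$ and

$$\delta_B(\delta_A(t))=\delta_B(t)\quad\text{whenever }\delta_A(t)\text{ is defined}.\tag{3}$$

(The left side makes sense because the states of $A$ are trees.)

*Proof:* At least one such $B$ exists: take the $\sim$-classes of compound trees as states, all final, with the transitions induced by (1). Now fix any such $B$, and write $u\approx v$ when $u\sim v$ and $\delta_B(u)=\delta_B(v)$. We claim the following invariant.

> **(I)** Every transition row $(\sigma,x_1,\dots,x_m,y)$ satisfies $\sigma(x_1,\dots,x_m)\approx y$, and every final row $(y)$ satisfies $y\in L(B)$.

It holds initially because $S\subseteq L(B)$. By (1) and the definition of $\delta_B$, it is preserved when an entry is overwritten by a $\approx$-equivalent one. It therefore suffices to check that each pair $p\sim q$ selected in step 2 has $\delta_B(p)=\delta_B(q)$. Given (I), this follows

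- from (R1) for $B$, if the two rows are final rows;
- from the determinism of $B$, if $p,q$ are the last entries of transition rows;
- from (R2) for $B$, otherwise.

Consider the table at termination. If two transition rows differed only in their last entries $y,y'$, then (I) would give $y\sim y'$ and the loop would continue. Hence $A$ is deterministic. Induction on $t$, using (I), now gives

$$\delta_A(t)\approx t\quad\text{whenever }\delta_A(t)\text{ is defined}.$$

This proves (3). Since the final states of $A$ belong to $L(B)$, it also proves $L(A)\subseteq L(B)$. Moreover, trees $u\sim v$ that reach states of $A$ satisfy $\delta_A(u)\sim\delta_A(v)$. If these states were distinct and satisfied (R1) or (R2), the loop would again continue. Hence $A$ is $k$-reversible.

Finally, each original row is still present, with its entries renamed. By induction, each compound subtree of the sample therefore reaches the state that finally replaced it (itself, if it was never overwritten). In particular, $S\subseteq L(A)$. □

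The three cases in this proof are the three kinds of merge in [6, Fig. 1]. There, the merges that restore determinism carry no test on $k$-roots, but (I) shows that they always pass ours. Thus all trees merged into a state have the same $k$-root, and our test $p\sim q$ agrees with the lists of common $k$-roots kept in [6]. Final states are merged first in [6]. This leaves at most one final state per $k$-root, a property that later merges preserve. Up to the names of states, that algorithm is therefore one order of execution of Fig. 1.

*Theorem 4.3:* For every $k\ge0$, the algorithm in Fig. 1 identifies every $k$-reversible tree language in the limit from positive data. On a sample of size $n$, it runs in time $\mathcal O(n^3)$, with a constant independent of $k$.

*Proof:* Let $T$ be $k$-reversible, and take $K$ from Lemma 3.2. Every sufficiently long prefix of a text for $T$ gives a sample with $K\subseteq S\subseteq T$. By Lemma 4.2, its output $A$ is $k$-reversible and $K\subseteq L(A)\subseteq T$. By Lemma 3.2, $L(A)=T$.

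Let $A'$ be the output on a longer prefix. Both automata have language $T$, so (3) applies in both directions. Hence $\delta_A$ and $\delta_{A'}$ are defined on the same trees and identify the same pairs of trees. Every state is reached by its own name, so $\delta_A(t)\mapsto\delta_{A'}(t)$ is a bijection between the states that preserves transitions and final states. It also preserves names: a state is named by the earliest sample subtree that reaches it, and the subtrees of the shorter prefix come first. Thus $A'=A$.

For the running time, first decide for each pair of nodes of the sample whether their subtrees are equal and whether they have the same $k$-root. A direct comparison visits $\mathcal O(n)$ nodes, whatever $k$ is, so this costs $\mathcal O(n^3)$. Store the answers, and represent each subtree by its first occurrence. The table has at most $2n$ rows and $4n$ entries. Comparing one row with all the others costs $\mathcal O(n)$, so finding and performing a merge costs $\mathcal O(n^2)$. There are at most $n$ merges. □

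For a fixed alphabet, the same bound holds if equal subtrees are stored only once and $n$ counts distinct subtrees. The table still has $\mathcal O(n)$ entries. Equality of $j$-roots is computed for all pairs from equality of $(j-1)$-roots in time $\mathcal O(n^2)$, and only the values $j\le\min(k,n)$ are needed.

## V. Conclusions

The learning theorem rests on two facts. The algorithm makes only those merges that every $k$-reversible automaton accepting the sample must make, and every deep tree of the target is forced by three smaller ones. The set $K$ is not meant to be small; the theorem, here as in [6], makes no claim about the amount of data required.

Two known extensions come with the same proof. First, Lemma 3.2 only requires a regular target. On a text for any regular $T$, the algorithm therefore converges to the smallest $k$-reversible language containing $T$ (compare [5], [7]). Second, apart from the time bound, we used only that $\sim$ is an equivalence of finite index satisfying (1). The identification argument thus applies to every congruence of finite index, which is the setting of [5].

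## Appendix
### The Characterization Theorems

For a regular language $T$ and a compound tree $u$, put $u^{-1}T=\{c:c\#u\in T\}$. The *canonical automaton* of $T$ is the usual Myhill–Nerode automaton [13]. Its states are the nonempty sets $u^{-1}T$, which are finite in number by (2). It satisfies $\delta(u)=u^{-1}T$ when this set is nonempty, and $\delta(u)$ is undefined otherwise. Its final states are those containing $\diamond$, so its language is $T$. The next statement combines [6, Theorems 3.3 and 3.4].

*Theorem A.1:* For a regular tree language $T$, the following are equivalent.

1. $T$ is $k$-reversible.
2. If $u\sim v$ are compound and $c\#u,\ c\#v\in T$ for some context $c$, then $u^{-1}T=v^{-1}T$.
3. The canonical automaton of $T$ is $k$-reversible.

*Proof:* Lemma 3.1 and (2) show that the first statement implies the second. The third implies the first by definition.

Assume the second, and let $u\sim v$ reach states $p,q$ of the canonical automaton. Under (R1), both states contain $\diamond$. Under (R2), choose trees $t_j$ with $\delta(t_j)=x_j$ and a context $c$ in the common target of the two transitions. Then both $p$ and $q$ contain $c\#\sigma(t_1,\dots,\diamond,\dots,t_m)$. In either case, the second statement gives $p=q$. □
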